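\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\fN}{f_{\mathrm{N}}}
\newcommand{\fBE}{f_{\mathrm{BE}}}
\newcommand{\Pal}{P_{\mathrm{alive}}}

\begin{document}

\title{A Short Proof of the Alive-Probability Bound\\ for Channels that Wear Out}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work considers a binary-input channel in which each transmitted one
independently causes a unit of damage with probability $\gamma\in(0,1)$, and
which fails once the damage exceeds a deterministic threshold. Wu, Varshney,
and Tan bounded the probability that the channel survives a sequence of codes
of given size, length, and average Hamming weight. We give a short proof of
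their theorem. It starts from the same binomial Berry--Esseen inequality, but
replaces the majorization theory by one operation, moving two weights apart,
and the analysis of a cubic by one monotone expression. Applied directly to
the binomial distribution, the operation also gives the exact maximum of the
alive probability over all lists of integer weights with the given size,
range, and average. This second bound is never weaker than the first, and it
needs neither a normal approximation nor calculus.
\end{abstract}

\section{Introduction}
Under cumulative damage, a device records every shock it receives and fails
when the total becomes too large \cite{Nakagawa2007}. If the shocks are caused
by the signal, as when a light source is switched on to send a one, then the
lifetime of a link depends on the code. Wu, Varshney, and Tan \cite{WuVT}
modeled such links as \emph{channels that wear out}, a signal-dependent
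counterpart of channels that die \cite{VarshneyMG2012}.

Their converse rests on an upper bound for the probability that the channel is
still alive after a code has been used \cite[Theorem~1]{WuVT}. The proof first
bounds a binomial distribution function by a Gaussian term plus a
Berry--Esseen term. It then maximizes the sum of each term over the codeword
weights, using a refinement of the left-concave right-convex inequality of
C\^{i}rtoaje \cite{Cirtoaje2006}. This maximization occupies five lemmas and
five appendices, and we know of no other proof of the theorem.

Here we carry out the maximization with two short lemmas. The idea is that two
weights inside the convex region can be moved apart, at no loss, until one of
them leaves it. No majorizing sequence has to be found, and Karamata's
inequality \cite{Karamata1932} is not needed. Table~\ref{tab:steps} compares
the two arguments, which share their overall plan. Besides Jensen's
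inequality, the only result we quote is the Berry--Esseen inequality of Schulz
\cite{Schulz2016}. It is quoted in the same way in \cite{WuVT}, and its
constant is part of the statement of the theorem.

\begin{table}[h]
\centering
\caption{Steps in the Two Proofs}
\label{tab:steps}
\begin{tabular}{|l|l|l|}
\hline
 & {\bf proof in \cite{WuVT}} & {\bf this proof}\\ \hline
{\bf Gaussian term} & critical points of a cubic & one decreasing expression\\ \hline
{\bf convex region} & Karamata's inequality, majorizing sequence & move two weights apart\\ \hline
{\bf concave region} & Jensen's inequality & Jensen's inequality\\ \hline
{\bf rounding} & floor, then truncation at zero & ceiling\\ \hline
\end{tabular}
\end{table}

The tools are classical. Moving two numbers apart is the elementary step
underlying majorization \cite{HLP1952}. Its use for functions with one
inflection point is known in problem solving as smoothing, or the ``$n-1$
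equal values'' principle \cite{Cirtoaje2006,Chen2014}. Extremal points of the
same form occur in resource allocation with S-shaped returns
\cite{Ginsberg1974,AgraliG2009,FravelHT2022}. For a positive threshold, the
Gaussian term is the survival function of a Birnbaum--Saunders law
\cite{BirnbaumS1969}, whose density is known to be unimodal. We claim none of
these ideas as new, and we prove what we need from them. Our contribution is
the shorter derivation, together with the exact bound that it also yields.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:converse} proves
the bound of \cite{WuVT} and then its exact counterpart, and
Section~\ref{sec:con} closes with an open direction. The two lemmas are proved
in the appendices.

\section{Channel Failure Model}\label{sec:model}
Fix $\gamma\in(0,1)$ and a deterministic threshold $S\ge0$. Zeros are
harmless, and each transmitted one independently adds a unit of damage with
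probability $\gamma$. The channel is alive as long as the damage is at most
$S$. It therefore survives a word of Hamming weight $w$ with probability
\begin{equation}
B(S,w,\gamma)\triangleq\Pr\left[\mathrm{Bin}(w,\gamma)\le S\right].
\end{equation}

Let $(\cC^{(i)})_{i=1}^m$ be a sequence of codes with total length $N\ge1$,
and let $M$ be the product of their sizes. The $M$ concatenated codewords are
equally likely. Denote their weights by $w_1,\ldots,w_M\in\{0,\ldots,N\}$, the
average weight by $w_m^*$, and the total weight by the integer
$T\triangleq Mw_m^*$. The alive probability of the sequence is
\begin{equation}\label{eqn:alive}
\Pal\triangleq\frac1M\sum_{i=1}^M B(S,w_i,\gamma).
\end{equation}
The output alphabet, the noise, and the decoders play no role below.

\section{Converse Bound}\label{sec:converse}

\subsection{Upper Bound on Alive Probability}
Let $\Phi$ be the standard normal distribution function. For $x>0$, put
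\begin{equation}
\fN(x)\triangleq\Phi\left(\frac{S-\gamma x}{\sqrt{\gamma(1-\gamma)x}}\right),
\qquad
\fBE(x)\triangleq\min\left\{1,\frac{\beta}{\sqrt x}\right\},
\end{equation}
where
\begin{equation}
\beta\triangleq\frac{\sqrt{10}+3}{6\sqrt{2\pi}}\cdot
\frac{\gamma^2+(1-\gamma)^2}{\sqrt{\gamma(1-\gamma)}},
\end{equation}
and put $\fN(0)=\fBE(0)=1$. These are the functions used in \cite{WuVT}.
Schulz \cite[Theorem~1]{Schulz2016} proved that
$|B(S,w,\gamma)-\fN(w)|\le\beta/\sqrt w$ for every real $S$, every
$\gamma\in(0,1)$, and every integer $w\ge1$. Since also $B(S,w,\gamma)\le1$,
we have
\begin{equation}\label{eqn:BE}
B(S,w,\gamma)\le\fN(w)+\fBE(w),\qquad w=0,1,2,\ldots.
\end{equation}

We use the following notion from \cite{Cirtoaje2006}, without requiring
continuity.

\begin{definition}
A function $f:[0,\infty)\to\mathbb{R}$ is left-concave right-convex (LCRC)
with turning point $c\ge0$ if it is concave on $[0,c]$ and convex on
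$[c,\infty)$.
\end{definition}

\begin{lemma}\label{lm:shape}
Both $\fN$ and $\fBE$ are non-increasing and LCRC.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{append:shape}.
\end{IEEEproof}

The next lemma reduces any list of weights to three values.

\begin{lemma}[Exchange lemma]\label{lm:exchange}
Let $f$ be LCRC with turning point $c$. Let $M\ge2$, and let
$w_1,\ldots,w_M\in[0,N]$ have sum $T>0$. Then there exist
$j\in\{0,\ldots,M-2\}$, $r\in(0,N]$, and $y\in[0,r]$ such that
\begin{IEEEeqnarray}{rCl}
T&=&jN+r+(M-j-1)y,\label{eqn:total}\\
\sum_{i=1}^M f(w_i)&\le&jf(N)+f(r)+(M-j-1)f(y).\label{eqn:exchange}
\end{IEEEeqnarray}
If $c$, $N$, and all the $w_i$ are integers, then $r$ can be taken to be an
integer.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{append:exchange}.
\end{IEEEproof}

To state the theorem, define
\begin{equation}\label{eqn:z}
z_{j,k}\triangleq\frac{T-jN-k-1}{M-j-1},\qquad
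j\in\{0,\ldots,M-1\},\quad k\in\{0,\ldots,N\}.
\end{equation}
Following \cite[Lemma~5]{WuVT}, we set $z_{j,k}=0$ when the numerator is
negative. We discard the other pairs with $j=M-1$, for which $z_{j,k}$ is
undefined; this can only strengthen the bound. Let $\setS$ be the set of
remaining pairs with $z_{j,k}\le k+1$. Let $\setS_0\subseteq\setS$ consist of
those with $j\le M-2$, $k\le N-1$, and a nonnegative numerator, so that no
convention is involved on $\setS_0$.

\begin{theorem}[Wu, Varshney, and Tan]\label{thm:main}
Let $\gamma\in(0,1)$ and $S\ge0$. Every sequence of codes with total length
$N$, size $M$, and average Hamming weight $w_m^*$ satisfies
\begin{equation}\label{eqn:main}
\Pal\le\bar P(M,N,w_m^*)\triangleq\frac1M\sum_{f\in\{\fN,\fBE\}}\;
\max_{(j,k)\in\setS}\Big\{jf(N)+f(k)+(M-j-1)f(z_{j,k})\Big\}.
\end{equation}
Moreover, if $M\ge2$ and $T\ge1$, the inequality holds with $\setS_0$ in place
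of $\setS$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eqn:alive} and \eqref{eqn:BE}, it suffices to find, for each
$f\in\{\fN,\fBE\}$, a pair $(j,k)$ at which the expression in braces is at
least $\sum_i f(w_i)$. If $M=1$ or $T=0$, the pair $(0,T)\in\setS$ gives
equality.

Otherwise, take $j,r,y$ from Lemmas~\ref{lm:shape} and~\ref{lm:exchange}, and
put $k=\lceil r\rceil-1\in\{0,\ldots,N-1\}$. By \eqref{eqn:total}, the integer
$T-jN$ is at least $r$, and hence at least $k+1$. So the numerator in
\eqref{eqn:z} is nonnegative. Comparing \eqref{eqn:z} with \eqref{eqn:total}
gives
\begin{equation}
0\le z_{j,k}\le y\le r\le k+1,
\end{equation}
and thus $(j,k)\in\setS_0$. Since $f$ is non-increasing, $f(r)\le f(k)$ and
$f(y)\le f(z_{j,k})$. Substituting these into \eqref{eqn:exchange} completes
the proof.
\end{IEEEproof}

\subsection{Exact Bound on Alive Probability}
The exchange lemma can also be applied to the binomial distribution itself.
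Let $b:[0,\infty)\to\mathbb{R}$ equal $B(S,w,\gamma)$ at each integer $w$ and
be linear between consecutive integers.

\begin{theorem}\label{thm:exact}
Let $\gamma\in(0,1)$ and $S\ge0$, and let $M\ge2$ and $1\le T\le MN$ be
integers. The maximum of \eqref{eqn:alive} over all
$w_1,\ldots,w_M\in\{0,\ldots,N\}$ with sum $T$ equals
\begin{equation}\label{eqn:exact}
P^\star\triangleq\frac1M\max_{j,r}\Big\{jb(N)+b(r)+(M-j-1)b(y)\Big\},
\qquad y=\frac{T-jN-r}{M-j-1},
\end{equation}
where $j\in\{0,\ldots,M-2\}$ and $r\in\{1,\ldots,N\}$ are subject to
$0\le y\le r$. Moreover, $P^\star\le\bar P(M,N,T/M)$.
\end{theorem}
\begin{IEEEproof}
Put $s=\lfloor S\rfloor$. The $(w+1)$th one kills the channel exactly when it
causes damage and $s$ of the earlier ones did. Hence, for integers $w\ge0$,
\begin{equation}
d(w)\triangleq b(w)-b(w+1)=\binom{w}{s}\gamma^{s+1}(1-\gamma)^{w-s}.
\end{equation}
This vanishes for $w<s$. For $w>s$, the ratio
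$d(w)/d(w-1)=w(1-\gamma)/(w-s)$ is at least $1$ if and only if
$w\le s/\gamma$. So $b$ is LCRC with the integer turning point
$\lfloor s/\gamma\rfloor$, and Lemma~\ref{lm:exchange} gives
$\Pal\le P^\star$.

Conversely, given an admissible $(j,r)$, take $j$ weights equal to $N$, one
equal to $r$, and $M-j-1$ weights from $\{\lfloor y\rfloor,\lceil y\rceil\}$
whose sum is the integer $T-jN-r$. As $b$ is linear between
$\lfloor y\rfloor$ and $\lceil y\rceil$, this list attains the expression in
braces in \eqref{eqn:exact}.

Finally, the proof of Theorem~\ref{thm:main} applies to every list of weights.
Applying it to a maximizing list gives $P^\star\le\bar P$.
\end{IEEEproof}

\emph{Remark:} The exactness in Theorem~\ref{thm:exact} concerns lists of
weights; a maximizing list need not come from a reliable code. The gain over
\eqref{eqn:main} can nevertheless matter. Suppose that
$1\le\lceil T/N\rceil\le M/2$. The pair $j=\lceil T/N\rceil-1$, $k=T-jN-1$
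lies in $\setS_0$ and has $z_{j,k}=0$, so each maximum in \eqref{eqn:main} is
at least $M-j-1\ge M/2$. In this range $\bar P\ge1$, whereas $P^\star$ is an
average of binomial probabilities.

\section{Conclusion and Future Work}\label{sec:con}
For a deterministic threshold and $\gamma\in(0,1)$, we have derived the
alive-probability bound of \cite{WuVT} from the binomial Berry--Esseen
inequality by a two-weight exchange and Jensen's inequality. The same exchange
determines the best bound that holds for all lists of weights with a given
size, range, and average. It would be of interest to evaluate the dynamic
program of \cite{WuVT} with $P^\star$ in place of $\bar P$, which we have not
done here.

\appendices

\section{Proof of Lemma~\ref{lm:shape}}\label{append:shape}
The function $\fBE$ is constant on $[0,\beta^2]$ and equals the decreasing
convex function $\beta/\sqrt x$ on $[\beta^2,\infty)$.

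For $\fN$, write $t=\gamma x>0$. The chain rule gives $\fN'(x)=-Kh(t)<0$,
where $K>0$ is a constant and
\begin{equation}
h(t)=\frac{S+t}{t^{3/2}}\exp\left(-\frac{t+S^2/t}{2(1-\gamma)}\right).
\end{equation}
Since $\fN\le1=\fN(0)$, the function is non-increasing on $[0,\infty)$.
Logarithmic differentiation gives
\begin{equation}\label{eqn:logder}
2t^2\,\frac{h'(t)}{h(t)}=\frac{S^2-t^2}{1-\gamma}-t-\frac{2St}{S+t}.
\end{equation}
Every term on the right is non-increasing in $t$, and their sum tends to
$-\infty$. Hence there is a $c\ge0$ such that $\fN''\le0$ on $(0,c)$ and
$\fN''\le 0$ fails on $(c,\infty)$; that is, $\fN$ is concave on $(0,c)$ and
convex on $(c,\infty)$.

It remains to include the endpoint $0$. If $S>0$, then $\fN$ is continuous
there. If $S=0$, then \eqref{eqn:logder} is negative and $c=0$, and the value
$\fN(0)=1>\fN(0^+)$ preserves convexity.

\section{Proof of Lemma~\ref{lm:exchange}}\label{append:exchange}
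While two entries of the list satisfy $c<u\le v<N$, replace them by $u-\delta$
and $v+\delta$, where $\delta=\min\{u-c,N-v\}$. The total is unchanged, and
convexity on $[c,\infty)$ gives
\begin{equation}
f(u)+f(v)\le f(u-\delta)+f(v+\delta).
\end{equation}
Each step reduces the number of entries in $(c,N)$. We therefore reach a list
$x_1\ge\cdots\ge x_M$ in $[0,N]$, with sum $T$ and with
$\sum_i f(w_i)\le\sum_i f(x_i)$, that has at most one entry in $(c,N)$. In
particular, $x_{i+1}>c$ implies $x_i=N$.

Let $j$ be the number of entries exceeding $c$ among $x_2,\ldots,x_{M-1}$.
Then $x_1=\cdots=x_j=N$. The entry $r=x_{j+1}$ is positive, since it either
exceeds $c$ or is the largest entry. Let $y\in[0,r]$ be the mean of
$x_{j+2},\ldots,x_M$, so that \eqref{eqn:total} holds. Either these entries
all lie in $[0,c]$, or $j=M-2$ and there is only one of them. In both cases
Jensen's inequality gives
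\begin{equation}
\sum_{i=j+2}^M f(x_i)\le(M-j-1)f(y),
\end{equation}
which proves \eqref{eqn:exchange}. If $c$, $N$, and the $w_i$ are integers,
then so is every $\delta$, and hence so is $r$.

\begin{thebibliography}{10}

\bibitem{Nakagawa2007}
T.~Nakagawa, \emph{Shock and Damage Models in Reliability Theory}. London:
Springer-Verlag, 2007.

\bibitem{WuVT}
T.-Y. Wu, L.~R. Varshney, and V.~Y.~F. Tan, ``On the throughput of channels
that wear out,'' arXiv:1701.01474.

\bibitem{VarshneyMG2012}
L.~R. Varshney, S.~K. Mitter, and V.~K. Goyal, ``An information-theoretic
characterization of channels that die,'' \emph{IEEE Trans. Inf. Theory},
vol.~58, no.~9, pp. 5711--5724, Sep. 2012.

\bibitem{Cirtoaje2006}
V.~C\^{i}rtoaje, \emph{Algebraic Inequalities: Old and New Methods}. GIL
Publishing House, 2006.

\bibitem{Karamata1932}
J.~Karamata, ``Sur une in\'egalit\'e relative aux fonctions convexes,''
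\emph{Publications de l'Institut Math\'ematique}, vol.~1, no.~1,
pp. 145--147, 1932.

\bibitem{Schulz2016}
J.~Schulz, ``The optimal Berry--Esseen constant in the binomial case,'' Ph.D.
dissertation, Universit\"at Trier, Germany, Jun. 2016.

\bibitem{HLP1952}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed.
Cambridge University Press, 1952.

\bibitem{Chen2014}
E.~Chen, ``A brief introduction to olympiad inequalities,'' lecture notes,
Apr. 2014.

\bibitem{Ginsberg1974}
W.~Ginsberg, ``The multiplant firm with increasing returns to scale,''
\emph{J. Econ. Theory}, vol.~9, no.~3, pp. 283--292, 1974.

\bibitem{AgraliG2009}
S.~A\u{g}ral\i{} and J.~Geunes, ``Solving knapsack problems with S-curve
return functions,'' \emph{Eur. J. Oper. Res.}, vol.~193, no.~2, pp. 605--615,
2009.

\bibitem{FravelHT2022}
J.~Fravel, R.~Hildebrand, and L.~Travis, ``Continuous equality knapsack with
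probit-style objectives,'' arXiv:2211.02237.

\bibitem{BirnbaumS1969}
Z.~W. Birnbaum and S.~C. Saunders, ``A new family of life distributions,''
\emph{J. Appl. Probab.}, vol.~6, no.~2, pp. 319--327, 1969.

\end{thebibliography}

\end{document}
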